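# Predictive control barrier functions: A short proof and the role of the terminal set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive control barrier function measures the smallest constraint violation that can be achieved along a prediction horizon. Wabersich and Zeilinger showed that, for continuous problem data, compact constraints, and a large weight on a terminal control barrier function, this optimal value is again a control barrier function. This paper gives a short, self-contained proof. It compares the signs of the terms in two sums and uses the continuity of a minimum over a compact set. Like the original argument, the proof applies when the terminal safe set lies in the interior of the tightened state constraints. It also allows contact with the boundary if an explicit quotient is bounded, as it is for quadratic terminal functions with a uniform decrease and polytopic constraints. A scalar example shows that set inclusion alone is not sufficient.

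## I. Introduction

A predictive safety filter accepts a proposed input if it can be extended to a plan that respects the constraints and ends in a terminal safe set. After a large disturbance, no such plan may exist. Slack variables make the planning problem feasible again, but they do not by themselves guarantee that the violation will disappear.

Wabersich and Zeilinger [1] obtain this guarantee by tightening the constraints along the horizon and penalizing the last predicted state with a control barrier function. Their main result [1, Theorem III.6] states that the minimal slack penalty $h_{\mathrm{PB}}$ is a control barrier function once the terminal weight is large enough.

The proof in [1] uses three technical lemmas, a continuity argument based on suboptimal solutions, two candidate slack sequences with their feasibility checks, and three cases for the terminal state. The resulting bounds must then be combined into a continuous decrease function. This last step is delicate, because the bounds are evaluated along minimizers, which need not depend continuously on the state.

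### A. Contributions

We prove the theorem without candidate slack sequences or a quantitative estimate of the decrease. After eliminating the slacks, $h_{\mathrm{PB}}$ is a sum of $N+1$ non-negative terms along an optimal plan. Its one-step decrease is bounded below by a second sum whose terms have the same signs. This yields invariance and strict decrease together. A single formula then provides a continuous decrease function that is valid for every minimizer.

One hypothesis needs interpretation. In [1], the terminal safe set and the last tightened constraint set are required to satisfy $\mathcal S_f\subset\mathbb X_{N-1}(0)$, and the proof uses this in the sense of $\mathcal S_f\subseteq\operatorname{int}\mathbb X_{N-1}(0)$. Section III proves the full conclusion under this hypothesis and, by the same argument, under the weaker hypothesis that a threshold $\bar\alpha$ is finite.

The remaining sections are not needed for the proof. Section IV verifies $\bar\alpha<\infty$ for quadratic terminal functions with a uniform decrease and Lipschitz constraint functions. Section V shows that the theorem is false if $\subset$ is read as ordinary, or even proper, inclusion.

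### B. Related work

The closest work is [1]. We take from it the construction, the use of the tightening to gain a decrease, and the choice of the terminal weight by compactness. The slack-free form of the problem also appears there, in the proof that the minimum exists.

Shifting a plan and appending a terminal input is the classical argument of model predictive control [6]. Its usual conclusion, a decrease by the first stage cost, is too weak here, since that cost can vanish outside the safe set. The continuity lemma that we use is an elementary case of Berge's maximum theorem [7].

The later treatments of this construction that we know of rely on the original proof. Didier and Zeilinger restate the theorem in [2, Theorem 2], with ordinary inclusion as the hypothesis, so the example in Section V applies to that statement. The robust extension [3] and the distributed extension [4] refer to [1] for the strict decrease. Huang et al. [5], whose full text we have not consulted, study a modified problem and obtain recovery without a strict decrease, which is a different conclusion.

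In [2, Eq. (10)], the decrease function of a learned barrier function is defined as its largest possible one-step decrease. Our formula (10) is a variant of this idea that is also valid for every optimal plan.

### C. Notation and common definitions

Inequalities, maxima, and absolute values of vectors are taken entry by entry, and $\mathbf 1$ is the vector of ones. We write $|x|_{\mathcal A}$ for the distance from $x$ to a set $\mathcal A$, and $\operatorname{sgn}$ for the sign function with $\operatorname{sgn}0=0$. A norm is *monotone* if $0\le a\le b$ implies $\|a\|\le\|b\|$. All $p$-norms are monotone.

## II. Preliminaries

Consider the system

$$x(k+1)=f(x(k),u(k)),\qquad u(k)\in\mathbb U, \tag{1}$$

with state constraints $c(x)\le0$. The functions $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $c:\mathbb R^n\to\mathbb R^{n_x}$ are continuous, and $\mathbb U$ is non-empty and compact.

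**Definition II.1** ([1, Definition III.1]). A function $h:\mathbb R^n\to\mathbb R$ is a *control barrier function* with domain $\mathcal D$ and safe set $\mathcal S=\{x:h(x)\le0\}\subseteq\mathcal D$ if both sets are non-empty and compact, $h$ is continuous on $\mathcal D$, and there is a continuous $\Delta h:\mathcal D\to\mathbb R$, positive on $\mathcal D\setminus\mathcal S$, such that

$$\begin{aligned}
\inf_{u\in\mathbb U}h(f(x,u))&\le h(x)-\Delta h(x) &&\text{for }x\in\mathcal D\setminus\mathcal S,\\
\inf_{u\in\mathbb U}h(f(x,u))&\le 0 &&\text{for }x\in\mathcal S.
\end{aligned}\tag{2}$$

An input $u\in\mathbb U$ is *safe* at $x\in\mathcal D$ if $h(f(x,u))$ satisfies the corresponding bound in (2).

Fix a horizon $N\ge1$, tightenings $0=\Delta_0<\dots<\Delta_{N-1}$, a weight $\alpha_f>0$, and a terminal function $h_f$. With $\mathbb X_i(\xi):=\{x:c(x)+\Delta_i\mathbf 1\le\xi\}$, the predictive control barrier function is

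$$\begin{aligned}
h_{\mathrm{PB}}(x):=\min_{u_i,\xi_i}\quad&\alpha_f\xi_N+\sum_{i=0}^{N-1}\|\xi_i\|\\
\text{s.t.}\quad&x_0=x,\quad h_f(x_N)\le\xi_N,\quad\xi_N\ge0,\\
&\text{and for }i=0,\dots,N-1:\\
&x_{i+1}=f(x_i,u_i),\quad u_i\in\mathbb U,\quad x_i\in\mathbb X_i(\xi_i),\quad\xi_i\ge0.
\end{aligned}\tag{3}$$

**Assumption 1.** The sets $\mathbb X_0(\xi)$ are compact for all $\xi\ge0$. The function $h_f$ is continuous on $\mathbb R^n$ and is a control barrier function with domain $\mathcal D_f$ and safe set $\mathcal S_f\subseteq\mathbb X_{N-1}(0)$. The level $\gamma_f>0$ satisfies $\{x:h_f(x)\le\gamma_f\}\subseteq\mathcal D_f$.

This is the setting of [1, Theorem III.6], except that the interior condition will be stated separately. The candidate safe set and domain are

$$\mathcal S_{\mathrm{PB}}:=\{x:h_{\mathrm{PB}}(x)=0\},\qquad \mathcal D_{\mathrm{PB}}:=\{x:h_{\mathrm{PB}}(x)\le\alpha_f\gamma_f\}.$$

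## III. Predictive control barrier functions without slacks

Let Assumption 1 hold. We first rewrite (3) as a minimum over input sequences. We then attach to each cost term $\ell_i$ a margin $m_i$, which is the amount saved when the plan is shifted by one step.

Define

$$s_i(x):=\max(0,c(x)+\Delta_i\mathbf 1),\qquad V(x):=\max(0,h_f(x)).$$

The constraints on the slacks in (3) are exactly $\xi_i\ge s_i(x_i)$ for $i<N$ and $\xi_N\ge V(x_N)$. We may assume that the norm is monotone: for any norm, the cheapest slack above $s\ge0$ costs $\|s\|'$, where $\|a\|':=\min\{\|b\|:b\ge|a|\}$ is a monotone norm. Setting $\ell_i:=\|s_i\|$ for $i<N$ and $\ell_N:=\alpha_fV$ therefore gives

$$h_{\mathrm{PB}}(x)=\min_{\mathbf u\in\mathbb U^N}J(x,\mathbf u),\qquad J(x,\mathbf u):=\sum_{i=0}^N\ell_i(x_i), \tag{4}$$

where $x_0,\dots,x_N$ is the trajectory from $x$ under $\mathbf u=(u_0,\dots,u_{N-1})$.

We will use the standard fact that the minimum of a jointly continuous function over a fixed compact set is attained and is continuous in the remaining variable. It is stated and proved as Lemma A.1 in the appendix.

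### A. Margins from the tightening

Let $m_0:=\ell_0$ and $m_i:=\ell_i-\ell_{i-1}$ for $1\le i<N$, and fix $x$. Since $\Delta_{i-1}<\Delta_i$, passing from $s_i(x)$ to $s_{i-1}(x)$ strictly reduces every positive entry and leaves the zero entries at zero. Hence $s_{i-1}(x)\le\lambda s_i(x)$ for some $\lambda\in[0,1)$, and so $\ell_{i-1}(x)\le\lambda\ell_i(x)$. It follows that

$$\operatorname{sgn}m_i(x)=\operatorname{sgn}\ell_i(x)\qquad\text{for all }x\text{ and }0\le i<N. \tag{5}$$

### B. Margin from the terminal control barrier function

The function $V^+(x):=\min_{u\in\mathbb U}V(f(x,u))$ is continuous by Lemma A.1. Assumption 1 gives

$$V=V^+=\ell_{N-1}=0\ \text{ on }\mathcal S_f,\qquad V^+<V\ \text{ on }\mathcal D_f\setminus\mathcal S_f. \tag{6}$$

Define the margin $m_N:=\alpha_f(V-V^+)-\ell_{N-1}$ and the threshold

$$\bar\alpha:=\sup_{0<h_f(x)\le\gamma_f}\ \frac{\ell_{N-1}(x)}{V(x)-V^+(x)}\in[0,\infty], \tag{7}$$

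which does not depend on $\alpha_f$. If $\alpha_f>\bar\alpha$, then

$$\operatorname{sgn}m_N(x)=\operatorname{sgn}\ell_N(x)\qquad\text{whenever }h_f(x)\le\gamma_f. \tag{8}$$

Indeed, both functions vanish on $\mathcal S_f$ by (6), and both are positive where $0<h_f\le\gamma_f$ by (7).

### C. Theoretical analysis

**Theorem III.1.** *Under Assumption 1, the minimum (3) exists for all $x\in\mathbb R^n$, and the following statements hold.*

1. *If $\mathcal S_f\subseteq\operatorname{int}\mathbb X_{N-1}(0)$, then $\bar\alpha<\infty$.*
2. *If $\alpha_f>\bar\alpha$, then $h_{\mathrm{PB}}$ is a control barrier function with domain $\mathcal D_{\mathrm{PB}}$ and safe set $\mathcal S_{\mathrm{PB}}$. Its decrease function can be chosen so that, at every $x\in\mathcal D_{\mathrm{PB}}$, the first input of every minimizer of (3) is safe.*

*Proof.* We bound the threshold first and then check the requirements of Definition II.1.

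*a) Finite threshold:* The set $\{x:h_f(x)\le\gamma_f\}\setminus\operatorname{int}\mathbb X_{N-1}(0)$ is compact. Under the interior condition it is disjoint from $\mathcal S_f$, so the quotient in (7) is continuous on it and hence bounded. At all other points in (7), the numerator is zero.

*b) Existence, continuity, and compactness:* Since $J$ is continuous, Lemma A.1 shows that the minimum (4) exists and that $h_{\mathrm{PB}}$ is continuous on $\mathbb R^n$. Thus $\mathcal S_{\mathrm{PB}}$ and $\mathcal D_{\mathrm{PB}}$ are closed, and $\mathcal S_{\mathrm{PB}}\subseteq\operatorname{int}\mathcal D_{\mathrm{PB}}$. Since $\|s_0\|\le h_{\mathrm{PB}}$, both sets lie in $\mathbb X_0(r\mathbf 1)$ for some $r>0$, so they are compact. They contain $\mathcal S_f\neq\emptyset$, because by (6) a state in $\mathcal S_f$ can be kept there at zero cost.

*c) Decrease at each state:* Let $\alpha_f>\bar\alpha$ and $x\in\mathcal D_{\mathrm{PB}}$, and let $\mathbf u$ be any minimizer of (4). Dropping $u_0$ and appending an input that attains $V^+(x_N)$ gives

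$$h_{\mathrm{PB}}(x_1)\le\sum_{i=1}^{N}\ell_{i-1}(x_i)+\alpha_fV^+(x_N).$$

Subtracting this from $h_{\mathrm{PB}}(x)=\sum_{i=0}^N\ell_i(x_i)$ yields

$$h_{\mathrm{PB}}(x)-h_{\mathrm{PB}}(x_1)\ge\sum_{i=0}^Nm_i(x_i). \tag{9}$$

We have $h_f(x_N)\le\gamma_f$, since $\alpha_fV(x_N)\le h_{\mathrm{PB}}(x)\le\alpha_f\gamma_f$. By (5) and (8), each $m_i(x_i)$ has the sign of $\ell_i(x_i)\ge0$. The right-hand side of (9) therefore has the sign of $h_{\mathrm{PB}}(x)$. Hence $h_{\mathrm{PB}}(x_1)=0$ if $x\in\mathcal S_{\mathrm{PB}}$, and $h_{\mathrm{PB}}(x_1)<h_{\mathrm{PB}}(x)$ otherwise.

*d) Continuous decrease function:* By Lemma A.1, the function

$$\Delta h_{\mathrm{PB}}(x):=\min_{\mathbf u\in\mathbb U^N}\Big[J(x,\mathbf u)-\min\big\{h_{\mathrm{PB}}(x),\,h_{\mathrm{PB}}(f(x,u_0))\big\}\Big] \tag{10}$$

is continuous, and the outer minimum is attained. Let $x\in\mathcal D_{\mathrm{PB}}\setminus\mathcal S_{\mathrm{PB}}$. If $\mathbf u$ does not minimize (4), the bracket is at least $J(x,\mathbf u)-h_{\mathrm{PB}}(x)>0$. If it does, then by c) the bracket equals $h_{\mathrm{PB}}(x)-h_{\mathrm{PB}}(f(x,u_0))>0$. Consequently,

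$$0<\Delta h_{\mathrm{PB}}(x)\le h_{\mathrm{PB}}(x)-h_{\mathrm{PB}}(f(x,u_0))$$

for every minimizer $\mathbf u$ of (4). Thus $u_0$ satisfies the first bound in (2), and c) gives the second bound for $x\in\mathcal S_{\mathrm{PB}}$. ∎

The safety filter in [1, Algorithm 1] selects an input sequence that is feasible for the optimal slacks of (3). Every such sequence is a minimizer, so the applied input is safe. The usual Lyapunov argument, given in Appendix B, now yields the recovery guarantee of [1].

**Corollary III.2.** *Let Assumption 1 hold and $\alpha_f>\bar\alpha$. Under inputs that are safe with respect to $h_{\mathrm{PB}}$ and (10), the sets $\mathcal S_{\mathrm{PB}}$ and $\mathcal D_{\mathrm{PB}}$ are forward invariant, $\mathcal S_{\mathrm{PB}}$ is Lyapunov stable, and $|x(k)|_{\mathcal S_{\mathrm{PB}}}\to0$ for every $x(0)\in\mathcal D_{\mathrm{PB}}$.*

## IV. Terminal designs with boundary contact

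The design in [1, Section IV] scales an ellipsoid $\mathcal S_f$ to fit into the polytope $\mathbb X_{N-1}(0)$. The ellipsoid may touch a facet, in which case the interior condition fails. The second statement of Theorem III.1 still applies.

**Proposition IV.1.** *Let Assumption 1 hold with $c$ Lipschitz on $\mathcal D_f$ and $h_f(x)=x^\top Px-\gamma_x$, where $P$ is positive definite and $\gamma_x>0$. Suppose that, for some $\delta>0$,*

$$\min_{u\in\mathbb U}h_f(f(x,u))\le h_f(x)-\delta\qquad\text{whenever }0<h_f(x)\le\gamma_f. \tag{11}$$

*Then $\bar\alpha<\infty$.*

*Proof.* Let $L$ be a Lipschitz constant of $\ell_{N-1}$ on $\mathcal D_f$, and let $R:=\max_{x\in\mathcal D_f}\|x\|$. Fix $x$ with $0<h_f(x)\le\gamma_f$. By (11),

$$V(x)-V^+(x)\ge\min(V(x),\delta)\ge V(x)\min(1,\delta/\gamma_f).$$

For $t:=(\gamma_x/x^\top Px)^{1/2}\in(0,1)$, we have $tx\in\mathcal S_f$ and therefore $\ell_{N-1}(tx)=0$. Hence

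$$\ell_{N-1}(x)\le LR(1-t)\le LR(1-t^2)\le LR\,V(x)/\gamma_x.$$

Dividing the two bounds gives $\bar\alpha\le LR\max(1,\gamma_f/\delta)/\gamma_x$. ∎

A quadratic decrease of at least $\mu x^\top x$ with $\mu>0$, as imposed in the linear design of [1], implies (11) with $\delta=\mu\gamma_x/\lambda_{\max}(P)$.

## V. A scalar counterexample

The proof in [1] needs the constant $\epsilon_f$ to be positive. This constant is the minimum over $\mathcal D_f\setminus\operatorname{int}\mathbb X_{N-1}(0)$ of a non-negative function that vanishes on $\mathcal S_f$, so its positivity requires the interior condition. The following example shows that no proof can work with inclusion alone.

**Proposition V.1.** *For every horizon and every tightening, there is a scalar system satisfying Assumption 1, with $\mathcal S_f\subsetneq\mathbb X_{N-1}(0)$, for which no weight $\alpha_f>0$ makes $h_{\mathrm{PB}}$ a control barrier function with domain $\mathcal D_{\mathrm{PB}}$.*

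*Proof.* Use the absolute value as the norm. Let $\mathbb U=\{0\}$, $h_f(x)=|x|-1$, $\gamma_f=1$, $\mathcal D_f=[-2,2]$, and

$$c(x)=|x+1|-2-\Delta_{N-1},\qquad f(x,u)=\begin{cases}-x,&|x|\le1,\\ 1/x-2\operatorname{sgn}x,&|x|>1.\end{cases}$$

Then $\mathcal S_f=[-1,1]$ and $\mathbb X_{N-1}(0)=[-3,1]$. The dynamics are continuous, preserve $\mathcal S_f$, and map $\pm(1+s)$ to $\mp(1+s/(1+s))$ for $s>0$. Assumption 1 thus holds with $\Delta h_f=V^2/(1+V)$.

For $p\ge N+1$, the points

$$x_i=(-1)^{N-i}\Big(1+\frac1{p-N+i}\Big),\qquad i=0,\dots,N+1,$$

form a trajectory in $\mathcal D_f$. The costs $\ell_0,\dots,\ell_{N-2}$ vanish on a neighborhood of $\mathcal S_f$, and hence on this trajectory when $p$ is large. On $\mathcal D_f$ we have $\ell_{N-1}(x)=\max(0,x-1)$, so $\ell_{N-1}(x_{N-1})=0$ and $\ell_{N-1}(x_N)=1/p$. For large $p$, this gives

$$h_{\mathrm{PB}}(x_0)=\frac{\alpha_f}{p},\qquad h_{\mathrm{PB}}(x_1)=\frac1p+\frac{\alpha_f}{p+1}.$$

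Thus $x_0\in\mathcal D_{\mathrm{PB}}\setminus\mathcal S_{\mathrm{PB}}$, while its only successor satisfies

$$h_{\mathrm{PB}}(x_1)-h_{\mathrm{PB}}(x_0)=\frac{p+1-\alpha_f}{p(p+1)}>0$$

once also $p\ge\alpha_f$. This violates (2). ∎

The trajectories of this system still approach $\mathcal S_f$. They do so too slowly for any terminal weight to offset the violation that enters at the end of the horizon.

## VI. Conclusion

Under Assumption 1 and for $\alpha_f>\bar\alpha$, every positive term in the cost of an optimal plan from $\mathcal D_{\mathrm{PB}}$ yields a positive saving when the plan is shifted, and no term yields a loss. Together with the continuity of minima over compact sets, this proves that $h_{\mathrm{PB}}$ is a control barrier function. The threshold $\bar\alpha$ is finite for terminal safe sets in the interior of the tightened constraints and for the quadratic designs of Section IV. Under inclusion alone, the conclusion can fail for every weight.

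## Appendix

### A. Minima over a compact set

**Lemma A.1.** *Let $K\subset\mathbb R^d$ be non-empty and compact, and let $F:\mathbb R^n\times K\to\mathbb R$ be continuous. Then $g(x):=\min_{z\in K}F(x,z)$ is attained for all $x$, and $g$ is continuous.*

*Proof.* The minimum is attained by the extreme value theorem. Moreover,

$$|g(y)-g(x)|\le\max_{z\in K}|F(y,z)-F(x,z)|.$$

The right-hand side tends to zero as $y\to x$, since $F$ is uniformly continuous on the compact set $\{y:\|y-x\|\le1\}\times K$. ∎

### B. Proof of Corollary III.2

We omit the subscript PB. The function $\Delta h$ in (10) is non-negative and vanishes on $\mathcal S$. Safe inputs therefore give

$$0\le h(x(k+1))\le h(x(k))-\Delta h(x(k))\qquad\text{whenever }x(k)\in\mathcal D.$$

This proves invariance of both sets, and summation shows that $\Delta h(x(k))\to0$. Every accumulation point of the trajectory is thus a zero of $\Delta h$ in $\mathcal D$ and lies in $\mathcal S$. Since $\mathcal D$ is compact, $|x(k)|_{\mathcal S}\to0$.

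For stability, let $\epsilon>0$ and choose $\eta>0$ with $h\ge\eta$ on the compact set $\{x\in\mathcal D:|x|_{\mathcal S}\ge\epsilon\}$. The open set $\{x:h(x)<\min(\eta,\alpha_f\gamma_f)\}$ contains the compact set $\mathcal S$, and hence all points within some positive distance of it. This open set is forward invariant, and all its points satisfy $|x|_{\mathcal S}<\epsilon$. ∎
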